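# Sharp Approximation Factors for Anchor-based Selection over All Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The *anchor-based maximum discrepancy* (AMD) of Zhou, Peng, Tian and Liu decides which of two distributions is closer to an anchor $U$ by optimizing over a space of kernels. Its verdict picks the candidate with the smaller *regret*, the largest excess squared MMD over that space. Consistency is known under a covering assumption. In this paper, we determine what can be achieved without one. We take $N$ candidates with known densities, samples from $U$, and all kernels with values in $[0,1]$. For atomless distributions, deep kernels of unrestricted size give the same regret. With a sample size independent of the distributions, the best factor to which the least regret can be approximated is **exactly 8 for $N=2$ and exactly 9 for every $N\ge3$**. A mixture of two candidates attains these factors. Randomized rules with arbitrary outputs cannot beat them, although in total variation such rules lower the optimal factor from 3 to 2. Above the threshold, additive error $\varepsilon$ costs $O(\varepsilon^{-1}\log N)$ samples. For fixed $N$, every factor strictly between 1 and the threshold costs $\Theta(k/(\varepsilon\log k))$ samples on $k$-bin histograms, for large even $k$ and $\varepsilon$ at most a small multiple of $1/\log^2k$.

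## 1 Introduction

Choosing a generative model or a training set by its closeness to reference data involves at least three distributions. Relative similarity tests make this comparison with the maximum mean discrepancy (MMD) of a fixed kernel [2], and their answer can change with the kernel. Zhou et al. [1] let the two answers compete. Phase I of their AMD test finds the kernel most favorable to $P$ and the kernel most favorable to $Q$, then keeps the one with the larger gap. They prove consistency under a covering assumption on the kernel space, and leave the case of more candidates to future work.

**Phase I as Regret Minimization.** The gap under the kernel most favorable to $Q$ is the most that a user can lose by choosing $P$. Phase I therefore selects the candidate with the smaller worst-case regret over kernels. This description makes sense for any number of candidates. A distribution with small regret is nearly as good as the best candidate under every kernel at once.

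**The Capacity Challenge.** Deep kernels are used because they are expressive, but a covering argument weakens as the network grows. We ask how much of the guarantee survives when the sample size may not depend on the capacity of the kernel space. Results on hypothesis selection [4–8] do not answer this. They compare with the smallest *distance* to the anchor, whereas the smallest regret can be zero even when every candidate is far away.

**Our Results.** Put $c_2=8$ and $c_N=9$ for $N\ge3$. We work with all $[0,1]$-valued kernels and known candidate densities.

- In Section 3, we reach the factor $c_N$ with no capacity term. With high probability, a mixture of two candidates satisfies $\sqrt{\text{regret}}\le3\sqrt{\text{least regret}}+O(\sqrt{\log N/m})$ from $m$ anchor samples.
- In Section 4, we show that no rule reaches a smaller factor with a capacity-free sample size, even if it is randomized and may output any distribution. We also find the cost of beating $c_N$ on histograms, up to constants, when the additive error is small.

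In particular, the Phase I direction can be learned regardless of capacity when one objective exceeds 8 times the other by an additive margin. The number 8 cannot be lowered.

## 2 Preliminaries

**Kernels and AMD.** Distributions are Borel probability measures on $\mathcal X\subseteq\mathbb R^d$. Let $\mathcal K_{\rm all}$ be the set of Borel positive semidefinite kernels with values in $[0,1]$. It contains the class $\mathcal K_{\rm deep}$ of deep kernels [1, 3]
$$\kappa(x,y)=\big[(1-s)\,g_1(\phi(x),\phi(y))+s\big]\,g_2(x,y).$$
Here $s\in(0,1)$, $g_1,g_2$ are Gaussian kernels of any bandwidths, and $\phi$ is a ReLU network of any size. The AMD is $\sup_\kappa|d^\kappa|$, where
$$d^\kappa(U,P,Q)=\tfrac12\big[\mathrm{MMD}^2(U,Q;\kappa)-\mathrm{MMD}^2(U,P;\kappa)\big].$$

**Test Functions.** Let $\mathcal F$ be the set of Borel functions $\mathcal X\to[-\frac12,\frac12]$. For a signed measure $\sigma$, put $\|\sigma\|=\sup_{f\in\mathcal F}\int f\,d\sigma$, so that $\|P-Q\|$ is the total variation distance. Write
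$$x_G(f)=\int f\,d(G-U).$$
The candidates $P_1,\dots,P_N$ have fixed Borel densities with respect to a common measure. For mixtures $G,H$ of candidates, with densities $g,h$, the *Scheffé function* $f_{GH}=\frac12\operatorname{sgn}(g-h)$ satisfies $\int f_{GH}\,d(G-H)=\|G-H\|$.

The anchor $U$ is arbitrary. We observe $m$ independent samples from it, with empirical measure $\widehat U$.

## 3 Anchor-based Selection without a Capacity Bound

We define the regret in Section 3.1, treat two candidates in Section 3.2, and treat any number in Section 3.3.

### 3.1 The AMD Regret

**Definition 1.** For distributions $G,H$, let
$$D(G,H)=\sup_{\kappa\in\mathcal K_{\rm all}}d^\kappa(U,H,G),\qquad R(G)=\max_jD(G,P_j),\qquad \mathrm{opt}=\min_jR(P_j).$$
A *rule* maps the sample, possibly at random, to a distribution $\widehat G$. It is *$(c,\varepsilon)$-accurate* on a set of anchors if, for each of them, $R(\widehat G)\le c\cdot\mathrm{opt}+\varepsilon$ with probability at least $2/3$.

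For two candidates, $R(P)$ and $R(Q)$ are the two population objectives of Phase I. The larger one is the AMD, and the candidate with the smaller one is declared closer.

**Theorem 2.** *For all $U,G,H$,*
$$D(G,H)=\sup_{f\in\mathcal F}\big[x_G(f)^2-x_H(f)^2\big].$$
*If $U,G,H$ are atomless, the supremum over $\mathcal K_{\rm deep}$ has the same value.*

We will often use three consequences:
$$0\le R(G)\le\|G-U\|^2,\qquad R(G)\le D(G,H)+R(H),\qquad D(G,H)\le\|G-H\|\,\|G+H-2U\|.\tag{1}$$

### 3.2 Two Candidates: the Factor 8

Let $\widehat s=\int f_{PQ}\,d(P+Q-2\widehat U)$ and $\gamma=\sqrt{\log(2/\delta)/(2m)}$.

**Theorem 3.** *With probability at least $1-\delta$, both statements hold.*

1. *The rule that outputs $Q$ if $\widehat s\ge0$, and $P$ otherwise, has regret at most $8\,\mathrm{opt}+6\gamma$.*
2. *The rule that does the same when $|\widehat s|>2\gamma$, and outputs $(P+Q)/2$ otherwise, has regret at most $\max\{8\,\mathrm{opt},\,72\log(2/\delta)/m\}$.*

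The first rule is the classical Scheffé test [5]. The second chooses a side only when the evidence is significant, which improves the remainder from $m^{-1/2}$ to $m^{-1}$.

### 3.3 Any Number of Candidates: the Factor 9

We apply the minimum loss-weight estimate of Mahalanabis and Štefankovič [6] to an enlarged class.

> **Algorithm 1.**
> 1. Let $\mathcal C=\{\theta P_i+(1-\theta)P_j:\ i,j\le N,\ \theta\in\{0,\frac1m,\dots,1\}\}$.
> 2. For $G,H\in\mathcal C$, say that $G$ *loses to* $H$ if $\int f_{GH}\,d(G+H-2\widehat U)\ge0$.
> 3. Output $\widehat G\in\mathcal C$ minimizing $w(G)=\max\{\|G-H\|:G\text{ loses to }H\}$.

**Theorem 4.** *There is an absolute constant $C$ such that, for $\delta\le1/2$, with probability at least $1-\delta$,*
$$\sqrt{R(\widehat G)}\le3\sqrt{\mathrm{opt}}+C\sqrt{\log(N/\delta)/m}.$$

The proof rests on a dichotomy. Either some mixture of two candidates is within distance $\sqrt{\mathrm{opt}}$ of the anchor, or the best candidate has regret at most $\mathrm{opt}$ against the whole convex hull. Different arguments give the same constant in the two cases.

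If the output must be one of the candidates, a slightly larger factor is available.

**Proposition 5.** *Some rule that outputs a candidate has, with probability at least $1-\delta$, regret at most $(6+4\sqrt2)(\mathrm{opt}+4\gamma)$, where $\gamma=\sqrt{\log(2N^2/\delta)/(2m)}$.*

## 4 Lower Bounds and Comparison of Sample Sizes

For even $k$, a *$k$-bin histogram* is a density on $[0,1)$ that is constant on each bin $[(i-1)/k,i/k)$.

**Theorem 6.** *Let $N\ge2$ and $0\le c<c_N$. There are $a,k_0>0$, depending only on $c$ and $c_N$, with the following property. For every $0<\varepsilon\le a^2$ there are $N$ candidates, each with constant density on both halves of $[0,1)$, such that any rule that is $(c,\varepsilon)$-accurate on all $k$-bin anchors, with $k\ge k_0$, needs*
$$m\ \ge\ \frac{a\,k^{1-1/(L+1)}}{\varepsilon L}\qquad\text{for every integer }1\le L\le a/\sqrt\varepsilon.$$
*The bound also holds under each of the following changes:*

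1. *accuracy is replaced by $\mathbb E\,R(\widehat G)\le c\cdot\mathrm{opt}+\varepsilon$;*
2. *$R$ and $\mathrm{opt}$ are computed over deep kernels with one hidden layer of width $2k$ and unrestricted parameters.*

Taking $L=1$ and $k\to\infty$ shows that no finite sample size works for all anchors. With Theorems 3 and 4, **the factor $c$ is attainable for every $\varepsilon>0$ with a distribution-free sample size if and only if $c\ge c_N$.** Taking $L=\lceil\log k\rceil$ gives $m\gtrsim k/(\varepsilon\log k)$ when $\varepsilon\le a^2/(4\log^2k)$. This is sharp.

**Theorem 7.** *Fix $N$ and $c>1$, and let $\varepsilon\le1/\log^2k$. If the anchor and the candidates are $k$-bin histograms, there is a $(c,\varepsilon)$-accurate rule using $O_{N,c}(k/(\varepsilon\log k))$ samples.*

The table collects the worst-case sample sizes. Constants depend on $c$, and in the first row also on $N$.

| Factor | Anchor samples | Scope |
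|---|---|---|
| $1<c<c_N$ | $\Theta(k/(\varepsilon\log k))$ | $k$-bin histograms, $k\ge k_0$, $\varepsilon\le a^2/(4\log^2k)$ |
| $c=c_N$ | $O(\varepsilon^{-2}\log N)$, and $O(\varepsilon^{-1})$ for $N=2$ | all distributions, $\varepsilon\le1$ |
| $c>c_N$ | $O(\varepsilon^{-1}\log N)$ | all distributions, $\varepsilon\le1$ |

**Comparison with Phase I.** Let $N=2$ and $c\ge1$. Suppose a procedure finds the population direction, with probability $2/3$, whenever one objective exceeds $c$ times the other by more than $\varepsilon$. Then it is $(c,\varepsilon)$-accurate. So for $c<8$ and small $\varepsilon$, its sample size must grow almost linearly with the network width, whatever regularizer, augmentation or optimizer it uses. For $c=8$, Theorem 3 needs only $O(\varepsilon^{-2})$ samples at every width.

**Comparison with total variation.** For total variation, the optimal factor is 3 when a candidate must be returned, $3-2/N$ for mixtures, and 2 for arbitrary outputs [6–8]. For the regret, arbitrary outputs do no better than mixtures of two candidates. When $N=2$, they do no better than a single candidate.

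## 5 Conclusion

Without a bound on kernel capacity, the criterion behind AMD can be approximated within a factor 8 for two candidates and 9 for more, and no better. Crossing the threshold raises the histogram sample size by a factor of order $k/\log k$ in the small-error regime. A natural next question is the optimal factor when a single one of $N\ge3$ candidates must be returned.

## 6 Limitation Statement

For that question we prove only that the factor lies in $[9,\,6+4\sqrt2]$. We do not determine the optimal dependence on $\varepsilon$ at exactly $c=9$.

Our upper bounds use the candidate densities, while [1] assumes only samples. The lower bounds apply to the sample-only setting as well, since known candidates can be simulated. They concern the direction defined by optimizing over the kernel space. They say nothing against the Phase II test of [1], whose hypothesis is about one learned kernel.

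## Appendix A Detailed Proofs of the Theoretical Results

Throughout, $P_*$ is a candidate with $R(P_*)=\mathrm{opt}=:r$. We abbreviate $x_{P_j}$ to $x_j$ and $x_{P_*}$ to $x_*$.

### A.1 Detailed Proof of Theorem 2

Fix $\kappa\in\mathcal K_{\rm all}$. Let $v$ and $v'$ be the mean embeddings of $G-U$ and $H-U$ in its Hilbert space $\mathcal H$. If $v=0$, then $d^\kappa(U,H,G)\le0$, and $f=0$ does at least as well. Otherwise put $e=v/\|v\|_{\mathcal H}$. Since $\kappa$ has values in $[0,1]$,
$$|e(x)-e(y)|\le\|\kappa(\cdot,x)-\kappa(\cdot,y)\|_{\mathcal H}\le\sqrt2.$$
So $f=e/\sqrt2+\text{const}$ lies in $\mathcal F$ for a suitable constant, and
$$\|v\|_{\mathcal H}^2-\|v'\|_{\mathcal H}^2\le\langle e,v\rangle^2-\langle e,v'\rangle^2=2\big[x_G(f)^2-x_H(f)^2\big].$$
Conversely, for $f\in\mathcal F$, the kernel $\kappa_f(x,y)=\frac12+2f(x)f(y)$ lies in $\mathcal K_{\rm all}$ and has $\mathrm{MMD}^2(U,G;\kappa_f)=2x_G(f)^2$ for every $G$. This proves the identity.

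Now let $U,G,H$ be atomless. By Lyapunov's theorem in the form of [11], for each $f\in\mathcal F$ there is a Borel set $A$ such that $\mathbf 1_A-\frac12$ has the same integrals as $f$ under $U,G,H$. ReLU networks are dense in $L^1(U+G+H)$ [12], so some sequence of them converges to $\mathbf 1_A$ almost everywhere.

Take this limit. Then send the bandwidth of $g_1$ to $0$, the bandwidth of $g_2$ to $\infty$, and $s$ to $0$. The deep kernels converge boundedly, almost everywhere, to
$$\mathbf 1\{\mathbf 1_A(x)=\mathbf 1_A(y)\}=\kappa_{\mathbf 1_A-1/2}(x,y).$$
Dominated convergence completes the proof. ∎

### A.2 Detailed Proof of Theorem 3

Put $\alpha=x_P+x_Q$, $\beta=x_P-x_Q$, $d=\|P-Q\|$ and $A=\max_{\mathcal F}\alpha$. Then $R(P)=\sup\alpha\beta$ and $R(Q)=\sup(-\alpha\beta)$, and both are at most $Ad$.

Let $s=\alpha(f_{PQ})$, and choose $f_1$ with $\alpha(f_1)=A$. At the function $\frac34f_{PQ}+\frac14f_1$ we have $\beta\ge d/2$ and $\alpha=(A+3s)/4$. Since regrets are nonnegative, this and the symmetric argument give
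$$8R(P)\ge d(A+3s),\qquad 8R(Q)\ge d(A-3s).\tag{2}$$
By Hoeffding's inequality, $|\widehat s-s|\le2\gamma$ with probability at least $1-\delta$. We work on this event, and by symmetry assume $\widehat s\ge0$.

For the first rule, $s\ge-2\gamma$. So (2) gives $R(Q)\le Ad\le8R(P)+6\gamma$, and hence $R(Q)\le8\,\mathrm{opt}+6\gamma$.

For the second rule, if $\widehat s>2\gamma$, then $s>0$ and the same argument gives $R(Q)\le8\,\mathrm{opt}$. Otherwise $|s|\le4\gamma$, so $8\,\mathrm{opt}\ge d(A-12\gamma)$. The midpoint $M$ has $x_M=\alpha/2$, and therefore
$$R(M)=\max_\pm\ \sup_f\ \tfrac14\big[\alpha^2-(\alpha\pm\beta)^2\big]\le\min\{Ad/2,\ A^2/4\}.$$
If $A\ge24\gamma$, then $Ad/2\le d(A-12\gamma)\le8\,\mathrm{opt}$. If not, then $A^2/4\le144\gamma^2=72\log(2/\delta)/m$. ∎

### A.3 Detailed Proof of Theorem 4

We begin with a dual description of $D$.

**Lemma 8.** *Let $r\ge0$. Then $D(G,H)\le r$ if and only if there is $t\in[-1,1]$ with*
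$$|x_G(f)-t\,x_H(f)|\le\sqrt{r(1-t^2)}\quad\text{for all }f\in\mathcal F.\tag{3}$$
*If $x_H(f)\ge\sqrt{x_G(f)^2-r}$ whenever $x_G(f)>\sqrt r$, then (3) holds with some $t\in[0,1]$.*

*Proof.* If (3) holds, the Cauchy–Schwarz inequality gives $|x_G|\le|t||x_H|+\sqrt{1-t^2}\sqrt r\le\sqrt{x_H^2+r}$.

Conversely, the set $Z=\{(x_G(f),x_H(f)):f\in\mathcal F\}$ is convex and symmetric about the origin. If $D(G,H)\le r$, it misses the open convex set $\{(x,y):x>\sqrt{r+y^2}\}$. Under the last hypothesis of the lemma, it misses the open convex set $\{(x,y):x>\sqrt{r+\max(y,0)^2}\}$.

Separate $Z$ from the relevant set by a nonzero linear form that is smaller on $Z$. The form is bounded below on the open set. It is therefore a positive multiple of $x-ty$, with $t\in[-1,1]$ in the first case and $t\in[0,1]$ in the second. In both cases the infimum of $x-ty$ over the open set is $\sqrt{r(1-t^2)}$. The symmetry of $Z$ gives (3). ∎

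**Lemma 9.** *At least one of the following holds.*

- *(a) Some mixture $M$ of two candidates has $\|M-U\|\le\sqrt r$.*
- *(b) For every $H$ in the convex hull of the candidates, (3) holds for $G=P_*$ with some $t\in[0,1]$.*

*Proof.* Lemma 8 gives a number $t_j$ for each pair $(P_*,P_j)$. If some $t_j\le0$, then $M=(P_*+|t_j|P_j)/(1+|t_j|)$ satisfies (a).

Suppose all $t_j>0$, and let $x_*(f)>\sqrt r$. By (3), every $x_j(f)$ is positive. Since $D(P_*,P_j)\le r$, it follows that $x_j(f)\ge\sqrt{x_*(f)^2-r}$. This inequality passes to convex combinations, so the last part of Lemma 8 gives (b). ∎

We now prove the theorem.

*Deviations.* Put $\gamma=\max_{G,H\in\mathcal C}|\int f_{GH}\,d(\widehat U-U)|$. Each set $\{g>h\}$ is the positivity set of a function in one of at most $N^4$ vector spaces of dimension at most 4. The positivity sets of each such space have VC dimension at most 4, so their expected uniform deviation is $O(m^{-1/2})$ [5, Chapters 3–4]. The bounded differences inequality and a union bound give $\gamma\le C\sqrt{\log(N/\delta)/m}$ with probability at least $1-\delta$.

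*The loss-weight property.* In every pair, at least one member loses to the other. Fix $G\in\mathcal C$. If $G$ loses to $\widehat G$, then $\|\widehat G-G\|\le w(G)$. Otherwise $\|\widehat G-G\|\le w(\widehat G)\le w(G)$. Let $H$ attain $w(G)$, and put $d=\|G-H\|$. At $f_{GH}$ we have $x_G-x_H=d$ and $x_G+x_H\ge-2\gamma$. Hence
$$\|\widehat G-G\|\le d,\qquad x_G(f_{GH})\ge d/2-\gamma.\tag{4}$$

*Case (a).* Choose $G\in\mathcal C$ with $\|G-M\|\le1/m$. By (4), $d\le2\|G-U\|+2\gamma$. Then (1) gives
$$\sqrt{R(\widehat G)}\le\|\widehat G-U\|\le3\|G-U\|+2\gamma\le3\sqrt r+2\gamma+3/m.$$

*Case (b).* Apply (4) with $G=P_*$. Put $u=\|P_*-U\|$ and $e=\sqrt{r(1-t^2)}$, where $t\in[0,1]$ is given by Lemma 9 for this $H$. If $t=1$, then $d=0$ and $\widehat G=P_*$. Otherwise, write (3) as
$$|(1-t)x_*+t(x_*-x_H)|\le e.$$
Evaluating at $f_{P_*H}$ and using (4) gives $(1-t)(d/2-\gamma)+td\le e$, that is,
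$$(1+t)\,d\le2e+2(1-t)\gamma.$$
Evaluating at a maximizer of $x_*$ gives $(1-t)u\le e+td$, and so
$$(1-t)(2u+d)\le2e+(1+t)d\le4e+2(1-t)\gamma.$$
Multiply the last two bounds and divide by $1-t^2$. Because $t\ge0$, we have $1-t\le\sqrt{1-t^2}$, so
$$d(2u+d)\le(2\sqrt r+2\gamma)(4\sqrt r+2\gamma).$$
By (1) and (4),
$$R(\widehat G)\le r+d(2u+d)\le9r+12\gamma\sqrt r+4\gamma^2=(3\sqrt r+2\gamma)^2.\qquad∎$$

### A.4 Detailed Proof of Proposition 5

Write $f_{ij}=f_{P_iP_j}$ and
$$S_{ij}=x_i(f_{ij})^2-x_j(f_{ij})^2=\|P_i-P_j\|\int f_{ij}\,d(P_i+P_j-2U).$$
Define $\widehat S_{ij}$ by replacing $U$ with $\widehat U$, and output the index $i$ minimizing $\max_j\widehat S_{ij}$. By Hoeffding's inequality, all $|\widehat S_{ij}-S_{ij}|\le2\gamma$ with probability at least $1-\delta$. Since $S_{*j}\le r$ for every $j$, we then have $S_{i*}\le r':=r+4\gamma$.

Define $\alpha,\beta,A,d$ as in Appendix A.2 for the pair $(P_i,P_*)$. Choose $f_1$ with $\alpha(f_1)=-A$, and let $\lambda=1/(2+\sqrt2)$. At $(1-\lambda)f_{i*}+\lambda f_1$,
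$$\beta\ge(1-2\lambda)d,\qquad -d\,\alpha\ge\lambda Ad-(1-\lambda)r'.$$
Also $-\alpha\beta\le D(P_*,P_i)\le r'$. Whether or not the last lower bound is positive, it follows that
$$Ad\le\Big[\frac1{\lambda(1-2\lambda)}+\frac{1-\lambda}\lambda\Big]r'=(5+4\sqrt2)\,r'.$$
Finally, $R(P_i)\le Ad+r$ by (1). ∎

### A.5 Detailed Proof of Theorem 6

We first show that two laws with equal means can be made to share many moments at a small cost in the Wasserstein distance $W_1$.

**Lemma 10.** *Let $\nu$ be a law on $[-B,B]$ with mean zero, where $B\ge1$, and let $\eta\in(0,1)$. There is $K=K(B,\eta)\ge9$ such that, for every $L\ge1$, there are laws $\nu_0,\nu_1$ on $[-KL,KL]$ with equal moments up to order $L$ and*
$$W_1(\nu_0,\delta_0)\le\eta,\qquad W_1(\nu_1,\nu)\le\eta,\qquad \nu_0(\{0\})\ge\tfrac12.$$

*Proof.* Take $K=12B^3/\eta$ and $I=[-KL,KL]$. Let $g$ be a polynomial of degree at most $L$ with $|g(x)|\le1+|x|$ on $I$. Write $g(x)=g(0)+xh(x)$ and $h_{\max}=\max_I|h|$.

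For $x\in I$ with $|x|\ge1$ we have $|h(x)|\le3$. Bernstein's polynomial inequality gives
$$|h'(x)|\le\frac{L\,h_{\max}}{\sqrt{K^2L^2-x^2}}\le\frac{2h_{\max}}K\qquad\text{for }|x|\le B.$$
Hence $h_{\max}\le3+2h_{\max}/K$, so $h_{\max}\le6$. Since $\nu$ has mean zero,
$$\Big|\int g\,d\nu-g(0)\Big|=\Big|\int x\,(h(x)-h(0))\,d\nu\Big|\le\frac{12B^2}K=\frac\eta B.$$

Apply the Hahn–Banach and Riesz theorems in $C(I)$ with the norm $\max_I|g(x)|/(1+|x|)$. They give a signed measure $\tau$ on $I$ that agrees with $\nu-\delta_0$ on polynomials of degree at most $L$ and satisfies $\int(1+|x|)\,d|\tau|\le\eta/B$. Its Jordan parts $\tau_\pm$ have the same mass $q\le1$. Put
$$\nu_0=\frac{\delta_0+\tau_+}{1+q},\qquad\nu_1=\frac{\nu+\tau_-}{1+q}.$$
The moments agree, and $\nu_0(\{0\})\ge\frac12$. Moving the added mass back costs at most $\int(|x|+B)\,d\tau_\pm\le\eta$. ∎

We now prove the theorem. Let $T\ge20$ be an integer, fixed in Step 5 in terms of $c$ and $c_N$. Put $t=T^2\sqrt\varepsilon$ and $n=k/2$.

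**Step 1: the distributions.** For $\theta\in[-1,1]^n$, let $P_\theta$ have density $1+\theta_i$ on bin $i$ and $1-\theta_i$ on bin $n+i$. Let $P^{(p)}$ correspond to $\theta_i\equiv2tp$. The candidates are $P^{(0)}$ and $P^{(8)}$ when $N=2$. When $N\ge3$, add $P^{(9)}$ and $N-3$ further candidates with $0<p<8$. In both cases $P^{(c_N)}$ is a candidate.

Let $\nu$ give mass $T/(T+1)$ to $T$ and mass $1/(T+1)$ to $-T^2$. It has mean zero. Apply Lemma 10 with $B=T^2$ and $\eta=1/(2T^3)$. Under prior $b\in\{0,1\}$, draw $X_1,\dots,X_n$ independently from $\nu_b$, and let $U=P_\theta$ with $\theta_i=2tX_i$. If $a\le1/(2T^2K)$, then $2tKL\le1$, and all these densities are nonnegative.

For $f\in\mathcal F$, let $\varphi_i\in[-1,1]$ be the average of $f$ on bin $i$ minus its average on bin $n+i$. Put $y=\frac1n\sum_i\varphi_i$ and $z=\frac1n\sum_i\varphi_iX_i$. Then
$$x_{P^{(p)}}(f)=t\,(py-z).\tag{5}$$

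Let $\widehat\nu$ be the empirical law of the $X_i$, and define the events
$$E_0=\{W_1(\widehat\nu,\delta_0)\le T^{-2}\},\qquad E_1=\{W_1(\widehat\nu,\nu)\le T^{-2}\}.$$
Couple each $X_i$ optimally with a draw from $\delta_0$ or $\nu$. Under prior $b$, the expectation of the distance in $E_b$ is then at most $\eta+(T+T^2)/\sqrt n$, which is at most $T^{-3}$ for $k\ge k_0(T)$. By Markov's inequality, $E_b$ has probability at least $1-1/T$ under prior $b$.

Finally, let
$$\mathcal G=\{G:\ |G(A)-P^{(0)}(A)|\le t/T\text{ for every union of bins }A\}.$$

**Step 2: on $E_0$, a good output lies in $\mathcal G$.** Here $\|U-P^{(0)}\|\le t/T^2=\sqrt\varepsilon$, so $\mathrm{opt}\le\varepsilon$ by (1). If $G\notin\mathcal G$, use $f=\mathbf 1_A-\frac12$ for a violating set $A$. Since $t/T=T\sqrt\varepsilon$,
$$R(G)\ge\big[(T-1)^2-1\big]\varepsilon\ge T^2\varepsilon/2.\tag{6}$$

**Step 3: on $E_1$, every member of $\mathcal G$ is bad.** Put $\omega=T^2/(T+1)\in[T-1,T]$. Couple a uniform index $i$ with $X'\sim\nu$ so that $\mathbb E|X_i-X'|\le T^{-2}$. Given $f$, let $y_+,y_-\in[-1,1]$ be the conditional means of $\varphi_i$ given $X'=T$ and given $X'=-T^2$. Then
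$$|y-y_+|\le\frac2{T+1},\qquad|z-\omega(y_+-y_-)|\le1.$$
The product $y_+(y_+-y_-)$ lies in $[-\frac14,2]$. The ratio of these two endpoints is the source of the constant 8. We obtain
$$-T/4-5\le yz\le2T+1.$$
By (5), for $0\le p\le8$,
$$D(P^{(8)},P^{(p)})=t^2\sup_f\,(8-p)\big[(8+p)y^2-2yz\big]\le t^2(4T+208),$$
$$D(P^{(8)},P^{(9)})=t^2\sup_f\,\big[2yz-17y^2\big]\le t^2(4T+2).$$
Therefore
$$\mathrm{opt}\le t^2(4T+208).\tag{7}$$

Now let $A$ contain bin $i$ when $X_i>0$ and bin $n+i$ otherwise, and take $f=\mathbf 1_A-\frac12$. Then $z=\frac1n\sum_i|X_i|\in[2T-3,2T+1]$. The fraction of indices with $X_i\le0$ is at most $1/(T+1)+T^{-3}\le2/T$, so $y\ge1-4/T$ and $yz\ge2T-11$.

For $G\in\mathcal G$ we have $|x_G(f)+tz|\le t/T$, so $x_G(f)^2\ge t^2(z^2-5)$. Comparing with the candidate $P^{(c_N)}$ gives
$$R(G)\ge t^2\big(2c_N\,yz-c_N^2y^2-5\big)\ge t^2(4c_NT-284).\tag{8}$$

**Step 4: the priors are indistinguishable.** Suppose $m<a\,k^{1-1/(L+1)}/(\varepsilon L)$. First take a Poisson number of samples with mean $m$, and put $\lambda=m/k$. The bin counts are sufficient. Given $\theta$, the counts in bins $i$ and $n+i$ are independent Poisson variables with means $\lambda(1\pm\theta_i)$.

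Let $\Pi$ be the law of such a pair $(J,J')$ when $\theta_i=0$. The likelihood ratio at a scalar parameter $\vartheta$ is $\ell_\vartheta=(1+\vartheta)^J(1-\vartheta)^{J'}$, and
$$\mathbb E_\Pi[\ell_\vartheta\ell_{\vartheta'}]=e^{2\lambda\vartheta\vartheta'}.$$
Let $M_b$ be the law of the pair under prior $b$, and let $\Delta_j$ be the difference between the $j$th moments of $\theta_i$ under the two priors. Then $M_0\ge\Pi/2$, $\Delta_j=0$ for $j\le L$, and $|\Delta_j|\le2(2tKL)^j$. Hence
$$\chi^2(M_1\|M_0)\le2\sum_{j>L}\frac{(2\lambda)^j\Delta_j^2}{j!}\le8\sum_{j>L}\Big(\frac{8e\lambda t^2K^2L^2}{j}\Big)^j\le8\sum_{j>L}\big(a'k^{-1/(L+1)}\big)^j,$$
where $a'=8eT^4K^2a$. For $a'\le\frac12$, the right side is at most $8a'/k$. The $n$ pairs are independent under each prior, so their joint $\chi^2$ divergence is at most $e^{4a'}-1$.

The total count has the same law for every $\theta$, and it is at least $m$ with probability at least $\frac12$. So the total variation distance between the two laws of exactly $m$ samples is at most twice the Poissonized one. Choosing $a=a(T)$ small makes it at most $1/T$.

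**Step 5: the contradiction.** On $E_0$ we have $c\cdot\mathrm{opt}+\varepsilon\le10\varepsilon$. By (6), an accurate rule outputs a member of $\mathcal G$ with probability at least $\pi=2/3$ for every anchor in $E_0$. Under the guarantee in expectation, Markov's inequality gives the same with $\pi=1-1/T$.

By Steps 1 and 4, some anchor in $E_1$ then has $\Pr(\widehat G\in\mathcal G)\ge\pi-3/T$. For that anchor, (7) and $\varepsilon\le t^2$ give
$$c\cdot\mathrm{opt}+\varepsilon\le t^2(4cT+1873).$$
But by (8), $R(\widehat G)\ge t^2(4c_NT-284)$ with probability at least $\pi-3/T$. Since $c<c_N$, this contradicts either guarantee once $T$ is large enough.

**Step 6: networks of width $2k$.** Shrinking the kernel class preserves the upper bounds on $\mathrm{opt}$. The lower bounds (6) and (8) use only the kernels $\kappa_{\mathbf 1_A-1/2}$ with $A$ a union of bins. Such an indicator is a linear combination of at most $k$ steps, and
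$$\mathbf 1\{x\ge b\}=\lim_{j\to\infty}j\,\big[(x-b+1/j)_+-(x-b)_+\big]\quad\text{for every }x.$$
As in Appendix A.1, these kernels are therefore bounded pointwise limits of deep kernels of width $2k$. So (6) and (8) hold for that class too. ∎

### A.6 Detailed Proof of Theorem 7

Let $\mathcal L$ be the set of signed measures $(1+\tau)P_j-\tau P_l$, with $\tau\in\mathbb R$ and $j,l\le N$. It is a union of at most $N^2$ lines or points. We first estimate all distances from $U$ to $\mathcal L$.

**Lemma 11.** *Fix $\eta\in(0,\frac12)$. Let $k$ be large in terms of $N$ and $\eta$, let $n\ge k\log k$ be an integer, and put $\epsilon_0=\sqrt{k/(n\log k)}$. From $4n$ samples one can construct $\widehat V\ge0$ such that, with probability at least $2/3$,*
$$\big|\widehat V(H)-\|H-U\|\big|\le\eta\|H-U\|+C\epsilon_0\quad\text{for all }H\in\mathcal L,$$
*where $C$ is an absolute constant.*

*Proof.* Draw two independent samples whose sizes are Poisson with mean $n$. They use more than $4n$ points with probability $o(1)$. Their bin counts $J_i'$ and $J_i$ are independent Poisson variables with means $\lambda_i=nU(\text{bin }i)$.

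Let $\widetilde U$ spread mass $J_i'/n$ uniformly on bin $i$. Put $\Lambda_i=2J_i'+16\log k$ and $\epsilon_1=10\sqrt{k/n}$. We have $\mathbb E\|\widetilde U-U\|\le\frac12\sqrt{k/n}$, and $\Pr(J_i'\le\lambda_i/2)\le e^{-\lambda_i/8}$. So, with probability at least $0.9$,
$$\|\widetilde U-U\|\le\epsilon_1,\qquad\lambda_i\le\Lambda_i\text{ for all }i,\qquad\sum_i\Lambda_i\le20n.$$
Condition on such a first sample.

If $\|H-\widetilde U\|\ge(1+1/\eta)\epsilon_1$, then $\widehat V(H)=\|H-\widetilde U\|$ has error at most $\epsilon_1\le\eta\|H-U\|$. The rest of $\mathcal L$ has an $\epsilon_0$-net with $O(N^2\sqrt{\log k}/\eta)$ points. It suffices to estimate the distance at each net point $H$ to within $C\epsilon_0$.

Put $h_j=nH(\text{bin }j)$ and $\Omega_j^2=\log k/(4\Lambda_j)$. With $\mathrm i=\sqrt{-1}$, define
$$\widehat g_j=\frac2\pi\int_0^{\Omega_j}\frac{1-\operatorname{Re}\big[(1+\mathrm i\omega)^{J_j}e^{-\mathrm i\omega h_j}\big]}{\omega^2}\,d\omega,\qquad\widehat V(H)=\Big(\frac1{2n}\sum_j\widehat g_j\Big)_+.$$
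For a Poisson variable $J$ with mean $\lambda$,
$$\mathbb E(1+\mathrm i\omega)^J=e^{\mathrm i\omega\lambda},\qquad\mathbb E|1+\mathrm i\omega|^{2J}=e^{\omega^2\lambda},\qquad\mathbb E\big[(J-\lambda)(1+\mathrm i\omega)^J\big]=\mathrm i\omega\lambda e^{\mathrm i\omega\lambda}.$$

*Bias.* Since $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$, the mean of $\widehat g_j$ is within $4/(\pi\Omega_j)$ of $|\lambda_j-h_j|$. By Cauchy–Schwarz, the bias of $\frac1{2n}\sum_j\widehat g_j$ is at most $Cn^{-1}\sum_j\sqrt{\Lambda_j/\log k}\le C'\epsilon_0$.

*Variance.* Drop the index $j$. The three identities give an orthogonal decomposition
$$(1+\mathrm i\omega)^J=e^{\mathrm i\omega\lambda}\big[1+\mathrm i\omega(J-\lambda)\big]+\xi(\omega),\qquad\mathbb E|\xi(\omega)|^2=e^{\omega^2\lambda}-1-\omega^2\lambda\le\omega^4\lambda^2e^{\omega^2\lambda}.$$
The linear term contributes $(J-\lambda)\frac2\pi\int_0^\Omega\sin(\omega(\lambda-h))\,\omega^{-1}d\omega$ to $\widehat g$, and this integral is at most 2 in absolute value. By Minkowski's inequality and $\Omega^2\lambda\le\frac14\log k$,
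$$\sqrt{\operatorname{Var}\widehat g}\le2\sqrt\lambda+\Omega\lambda e^{\Omega^2\lambda/2}\le Ck^{1/4}\sqrt\lambda.$$
So $\frac1{2n}\sum_j\widehat g_j$ has variance $O(\sqrt k/n)$. By Chebyshev's inequality, it deviates from its mean by more than $\epsilon_0$ with probability $O(\log k/\sqrt k)$. A union bound over the net completes the proof. ∎

We now prove the theorem. Give each mixture $M$ of two candidates the score $\|M-U\|$. Give each candidate $P_j$ the additional score
$$\max_l\ \inf_{\tau\ge0}\ \frac{\|(1+\tau)P_j-\tau P_l-U\|}{\sqrt{1+2\tau}}.$$
With $t=\tau/(1+\tau)$, inequality (3) for the pair $(P_j,P_l)$ says exactly that this fraction is at most $\sqrt r$.

By (1) and Lemma 8, every score of a distribution $G$ is at least $\sqrt{R(G)}$. By Lemma 9, some score is at most $\sqrt{\mathrm{opt}}$. The endpoint $t=1$ causes no difficulty, since it forces $P_l=P_*$, and then the infimum is zero.

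Replace the distances by $\widehat V$. Each score $\rho$ changes by at most $\eta\rho+C\epsilon_0$. Output a distribution whose estimated score is within $\epsilon_0$ of the infimum. With probability at least $2/3$,
$$\sqrt{R(\widehat G)}\le\frac{(1+\eta)\sqrt{\mathrm{opt}}+(2C+1)\epsilon_0}{1-\eta}.$$
Choose $\eta$ with $((1+\eta)/(1-\eta))^2<c$. Then $R(\widehat G)\le c\cdot\mathrm{opt}+O_c(\epsilon_0^2)$. So it suffices to take $n$ a large multiple of $k/(\varepsilon\log k)$. This is at least $k\log k$, because $\varepsilon\le1/\log^2k$.

For the boundedly many $k$ excluded by Lemma 11, output the empirical histogram. By (1), its expected regret is at most $k/(4m)$, which suffices after enlarging the constant. ∎

## Appendix B Relevant Work

Kernel tests of relative similarity begin with [2]. Song et al. [10] obtain minimax separation rates and simultaneous rankings for conditional generators under a fixed kernel. The optimization over kernels studied here is due to [1], and minimax regret as a decision criterion goes back to Savage [19]. Links between learned kernels and scalar witness functions are known in two-sample testing [3, 18]. Theorem 2 is a version for a difference of two squared discrepancies.

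The closest results concern hypothesis selection in total variation. The factor 3 is due to Yatracos [4, 5]. Its optimality for proper rules, and the improper factor 2, are in [7], with a correction to the lower bound in [8]. The factor for mixtures is in [6, 8], and [9] addresses running time. We borrow Scheffé functions, the loss-weight estimate, and the idea of hiding mass in rare random bins from this literature. Case (a) of Theorem 4 is the argument of [6].

To our knowledge, the regret benchmark and its constants have not been studied before. Since $\|G-U\|^2\le R(G)+\min_j\|P_j-U\|^2$, the factor 8 in Theorem 3 implies the classical factor $3=\sqrt{1+8}$ for two candidates. The use of two-point mixtures to obtain a fast remainder parallels Audibert's star estimator in regression [17].

Moment matching and the $k/\log k$ rate for estimating $L_1$ distances come from [13–15]. Lemma 10 follows the weighted duality approach of [16], and Lemma 11 is a Poisson version of the trigonometric approximation method of [13]. Those works estimate or test a distance. Theorem 6 applies their tools to a problem in which no distance has to be estimated, and Lemma 9 turns distance estimates into the matching upper bound.
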